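# The Dichotomy for Explaining Multivariate Decision Trees: A Direct Proof

Claude

*Autonomous unpublished manuscript*

Carbonnel, Cooper, Hebrard, Morales and Marques-Silva determined the boolean languages of split conditions for which weak abductive explanations of multivariate decision trees can be recognised in polynomial time. They also extended this dichotomy to threshold literals over finite ordered domains. We give a short proof of both results that uses neither Schaefer's theorem nor the theory of polymorphisms. Three elementary lemmas show that a language outside the four tractable classes expresses negation, then all clauses of two literals, then all clauses of three. One extremal argument replaces the case analysis of square 2CNF formulas. The dichotomy for ordered domains follows from the boolean one by adding implication to the language.

## 1 Background

In a multivariate decision tree (MDT), a node may test several features at once. This can make the tree much smaller, but it can also make its decisions hard to explain. Whether it does depends on which tests are allowed.

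All features range over a fixed domain $D=\{0,\dots,m-1\}$, and the case $m=2$ is called *boolean*. A *language* $\mathcal L$ is a set of relations over $D$. It is *closed under complement* if $\neg R\in\mathcal L$ whenever $R\in\mathcal L$. A *constraint* applies a relation to a list of features, with repetitions allowed, as in [4]. We identify a relation with its characteristic function, so the *constant* relations are the empty and the complete ones.

**Definition 1.** An *$\mathcal L$-DT* is a binary decision tree whose internal nodes test constraints with relations in $\mathcal L$ and whose leaves carry classes. It computes a classifier $\kappa$ on $D^n$.

**Definition 2** ([12, 17]). A set $S$ of features is a *weak AXp* (weak abductive explanation) of the decision $\kappa(\mathbf v)$ if $\kappa$ is constant on the vectors that coincide with $\mathbf v$ on $S$. An *AXp* is an inclusion-minimal weak AXp. Given an $\mathcal L$-DT, $\mathbf v$ and $S$, the problem $\mathrm{wAXpDT}(\mathcal L)$ asks whether $S$ is a weak AXp.

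**Example 1.** Take the tree that tests $x_1\vee x_2$, then $x_2\to x_3$, and returns 1 exactly when both tests succeed. The decision $\kappa(1,1,1)=1$ has the AXps $\{x_1,x_3\}$ and $\{x_2,x_3\}$.

Four classes of boolean relations govern the complexity of this problem.

**Definition 3.** A boolean relation is

- *star-nested Horn* if it is a conjunction of clauses, each with at most one positive literal, whose sets of negative literals form a chain under inclusion (the empty clause and the empty conjunction are allowed);
- *star-nested anti-Horn* if the same holds with "positive" and "negative" exchanged;
- *linear* if it is the solution set of a single linear equation over GF(2);
- *square 2CNF* if it is constant or has one of the following forms, for literals $a,b,c,d$ that may coincide:
  - (i) $(a\vee b)\wedge(c\vee d)$,
  - (ii) $(a\vee b)\wedge(b\vee c)\wedge(c\vee d)$,
  - (iii) $(a\vee b)\wedge(b\vee c)\wedge(c\vee d)\wedge(d\vee a)$.

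A language has one of these properties if all its relations have it.

For univariate trees, an AXp can be computed in polynomial time [13]. Carbonnel, Cooper and Marques-Silva [5] proved that, among finite boolean languages closed under complement, Definition 3 lists exactly the tractable cases of wAXpDT unless P = NP. This is Theorem 7 of the journal version [4], whose Theorems 8 and 9 treat ordered domains.

Their proof starts from Schaefer's theorem [16] and the syntactic descriptions of the relations closed under minimum, maximum, minority and majority. It then finds the complement-closed part of each class. This takes two inductions for Horn relations, and six lemmas and a list of nine forms for 2CNF. (Later work on interpretable DNFs [8] imports the 2CNF classification.) Ordered domains further require two consistency algorithms and a reduction from graph colouring. The streamlined proofs of Schaefer's theorem in [2, 6] rely on clone theory, and they leave the complement-closed parts still to be found.

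The proof below assumes only that 3SAT is NP-complete [7], and that Horn satisfiability [10], 2SAT [1] and linear systems over GF(2) are solvable in polynomial time. Its plan is that of the gadget proofs of Schaefer's theorem [9, 16]: obtain disequality, then binary clauses, then a hard ternary relation. Closure under complement makes the second step almost immediate, and it lets each step yield the explicit class of Definition 3 whenever the gadget is missing. To our knowledge, this shortcut, the proof of Lemma 3 and the derivation of the ordered case from the boolean one by adding implication are new. Other borrowed ideas are credited where they appear.

Section 2 translates explanation into satisfiability. Section 3 proves the boolean dichotomy, and Section 4 deduces the one for ordered domains.

## 2 From Explanations to Constraints

A *system* over $\mathcal L$ is a finite conjunction of constraints with relations in $\mathcal L$, whose arguments are variables or constants from $D$. Let $\mathrm{CSP}_c(\mathcal L)$ be the satisfiability problem for systems. The following two reductions are essentially those of [4]. We use the features in $S$ to supply the constants.

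**Proposition 1.** *Let $\mathcal L$ be finite and closed under complement.*

*(a) If $\mathrm{CSP}_c(\mathcal L)$ is in P, then so is $\mathrm{wAXpDT}(\mathcal L)$.*

*(b) If $\mathcal L$ has a non-constant relation and $\mathrm{CSP}_c(\mathcal L)$ is NP-hard, then $\mathrm{wAXpDT}(\mathcal L)$ is coNP-complete.*

*Proof.* For each leaf whose class differs from $\kappa(\mathbf v)$, take the conditions on the path to that leaf and replace the features of $S$ by their values in $\mathbf v$. The set $S$ is a weak AXp iff none of these systems is satisfiable. This gives (a) and membership in coNP.

For (b), take a system and replace each constant $a$ that occurs in it by a new feature $z_a$. Let $S$ be the set of these new features. Build the tree that tests the constraints in turn, returning 0 at the first failure and 1 if there is none. Let $\mathbf v$ assign $a$ to each $z_a$ and 0 to all other features.

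If $\kappa(\mathbf v)=0$, then $S$ is a weak AXp iff the system is unsatisfiable. If $\kappa(\mathbf v)=1$, the system is satisfiable and we output a fixed no-instance: a single non-constant test with two differently labelled leaves, and $S=\emptyset$. □

## 3 Classifying Boolean Languages

A relation is *definable* from $\mathcal L$ if it is equivalent to a system over $\mathcal L$ in which some variables may be existentially quantified. Definability is preserved by conjunction, existential quantification, and substitution of variables or constants. For each class of Definition 3, we now see what can be extracted from a relation outside it.

### 3.1 Star-Nested Relations

The substitution in the next proof goes back to Schaefer [16]. The induction is a shortened form of the one in [4, Proposition 3]. The relations concerned were studied earlier, as double Horn functions, by Eiter, Ibaraki and Makino [11].

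**Lemma 1.** *If $R$ is not star-nested Horn, then some substitution of $x,y,0,1$ for the arguments of $R$ or $\neg R$ gives a constraint $P(x,y)$ that is true at $(1,0)$ and $(0,1)$ and false at $(0,0)$.*

*Proof.* Suppose that $R$ or $\neg R$ contains tuples $s,t$ but not their coordinatewise meet $s\wedge t$. In that relation, put $x$ where $(s_i,t_i)=(1,0)$, put $y$ where $(s_i,t_i)=(0,1)$, and put the common value of $s_i$ and $t_i$ elsewhere. This gives $P$.

Otherwise both $R$ and $\neg R$ are closed under meets. We show by induction on the arity that every such $R$ is star-nested Horn. This is clear for constant $R$. If $R$ is not constant, let $Q$ be whichever of $R,\neg R$ omits the zero tuple. The meet of all tuples of $Q$ lies in $Q$, so it has a 1 in some position $i$. Thus $Q$ implies $x_i$.

Let $R'$ be $R$ with $x_i$ fixed to 1. Both $R'$ and $\neg R'$ are closed under meets, so $R'$ is star-nested Horn by induction. If $Q=R$, then $R\equiv x_i\wedge R'$, which adds a clause with no negative literal. If $Q=\neg R$, then $R\equiv\neg x_i\vee R'$, which adds $\neg x_i$ to every clause. In both cases the formula remains star-nested Horn. □

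**Corollary 1.** *Let $\mathcal L$ be closed under complement, and neither star-nested Horn nor star-nested anti-Horn. Then $x\ne y$ is equivalent to a system $N(x,y)$ over $\mathcal L$ with no other variables.*

*Proof.* Lemma 1 gives $P$. With 0 and 1 exchanged, it gives a constraint $P'$ that is true at $(1,0)$ and $(0,1)$ and false at $(1,1)$. Take $N=P\wedge P'$. □

### 3.2 Linear Relations

The next argument is the classical observation on non-linear functions used to prove Post's completeness criterion [15]. It produces a clause directly because $\neg R$ is available as well as $R$.

**Lemma 2.** *If $R$ is not linear, then fixing all but two arguments of $R$ or $\neg R$ to suitable constants gives a clause on two distinct variables.*

*Proof.* Work over GF(2), with unit vectors $e_i$, and let $\Delta_i(x)=R(x)+R(x+e_i)$. If every $\Delta_i$ were constant, we would have $R(x)=R(0)+\sum_i\Delta_i x_i$, and $R$ would be linear. Hence $\Delta_i(t)\neq\Delta_i(t+e_j)$ for some $t,i,j$. Here $j\ne i$, because $\Delta_i(t+e_i)=\Delta_i(t)$.

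Fix the coordinates other than $i,j$ as in $t$. The four remaining values of $R$ have odd sum, so one of $R,\neg R$ is false at exactly one of these four points. That restriction is a clause on $x_i,x_j$. □

### 3.3 Square 2CNF Relations

We regard clauses and terms as sets of literals containing no complementary pair. A *prime implicate* of $R$ is an inclusion-minimal clause implied by $R$. Every relation is the conjunction of its prime implicates, since each tuple outside it falsifies some implied clause, and hence a minimal one.

**Lemma 3.** *If $R$ is not square 2CNF, then $R$ or $\neg R$ has a prime implicate with at least three literals.*

*Proof.* Suppose that $R$ is not constant and that all prime implicates of $R$ and $\neg R$ have at most two literals. Negating those of $\neg R$ expresses $R$ as a disjunction of terms with one or two literals. Every prime implicate of $R$ meets each of these terms, since otherwise we could make the term true and the clause false.

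Among these terms choose $A=\{a,c\}$ and $B=\{b,d\}$ so that $k=|A\cap B|$ is as small as possible. We allow $A=B$, $a=c$ and $b=d$. We claim that every prime implicate $C$ of $R$ has the form $p\vee q$ with $p\in A$ and $q\in B$.

Since $C$ meets both $A$ and $B$, the claim can fail only if $C=\{p,e\}$ with $p\in A\cap B$ and $e\notin A\cup B$. In particular $k\ge1$. As $C$ is prime, $R$ does not imply $p$. So some term $T$ omits $p$, and must therefore contain $e$. Then $T$ has at most one literal in $A\cup B$ and at most $k-1$ in $A\cap B$. The choice of $k$ gives the contradiction

$$2k\;\le\;|T\cap A|+|T\cap B|\;=\;|T\cap(A\cup B)|+|T\cap A\cap B|\;\le\;k .$$

Hence $R$ is a conjunction of some of the clauses $a\vee b$, $b\vee c$, $c\vee d$, $d\vee a$. Up to renaming the literals, one or two of them give form (i), three give form (ii), and four give form (iii). □

### 3.4 The Boolean Dichotomy

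The three lemmas combine to give Theorem 7 of [4].

**Theorem 1.** *Let $\mathcal L$ be a finite boolean language closed under complement. If $\mathcal L$ is star-nested Horn, star-nested anti-Horn, linear or square 2CNF, then $\mathrm{CSP}_c(\mathcal L)$ and $\mathrm{wAXpDT}(\mathcal L)$ are in P. Otherwise $\mathrm{CSP}_c(\mathcal L)$ is NP-hard and $\mathrm{wAXpDT}(\mathcal L)$ is coNP-complete.*

*Proof.* All four classes contain the constant relations, so by Proposition 1 it suffices to treat $\mathrm{CSP}_c(\mathcal L)$. In the four listed cases, a system is respectively a Horn formula, a Horn formula after negating all variables, a set of linear equations, or a 2CNF formula. It can therefore be solved in polynomial time.

Suppose that none of the four cases holds. By Corollary 1, disequality is definable. We can thus negate any argument of a definable relation, using
$$Q(\neg x,\dots)\;\equiv\;\exists x'\,\bigl(x\neq x'\wedge Q(x',\dots)\bigr).$$
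By Lemma 2, some clause on two distinct variables is definable. Hence so is every implication between two literals.

By Lemma 3, some relation $R(\mathbf y)$ of $\mathcal L$ has a prime implicate $\ell_1\vee\dots\vee\ell_k$ with $k\ge3$. Let $g_1,g_2,g_3$ be any literals on variables outside $\mathbf y$, and put $g_i=g_3$ for $i>3$. Then

$$g_1\vee g_2\vee g_3\;\equiv\;\exists\mathbf y\,\Bigl(R(\mathbf y)\wedge\bigwedge_{i=1}^k(\ell_i\to g_i)\Bigr).\tag{1}$$

Indeed, if the right side holds, then some $\ell_i$ is true, and so is $g_i$. Conversely, suppose that $g_j$ is true. Since the implicate is prime, some $\mathbf y\in R$ falsifies every $\ell_i$ with $i\ne j$. This $\mathbf y$ satisfies all the implications.

So every clause of three literals has a definition of constant size. Substituting these definitions into a 3CNF formula, with fresh auxiliary variables for each clause, reduces 3SAT to $\mathrm{CSP}_c(\mathcal L)$. □

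**Example 2.** Let $\mathcal L=\{R,\neg R\}$, where $R(y_1,\dots,y_4)$ says that at least two arguments equal 1. Then $R(x,y,1,0)$ is the clause $x\vee y$, and its conjunction with $\neg R(x,y,0,0)$ is $x\ne y$. The clause $y_1\vee y_2\vee y_3$ is a prime implicate of $R$. These are the three ingredients of (1), so $\mathrm{wAXpDT}(\mathcal L)$ is coNP-complete.

Finiteness matters only for the representation of relations. The hardness proof uses at most four relations and their complements. The algorithms apply to infinite languages whenever relations are given by formulas as in Definition 3. For star-nested relations, it is enough to be able to test in polynomial time whether a partial assignment extends to a tuple of $R$, and likewise of $\neg R$, since the induction in Lemma 1 then constructs the formula.

## 4 Extension to Ordered Domains

Now let $m\ge3$, and write $[x\ge a]$ for the truth value of $x\geq a$. Let $\mathcal B$ be a finite boolean language closed under complement. Its *UI-generalisation* [4], where UI stands for unary inequality, is
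$$\mathcal L^{UI}_{\mathcal B}=\bigl\{R([x_1\ge a_1],\dots,[x_r\ge a_r]) : R\in\mathcal B,\ a_1,\dots,a_r\in D\setminus\{0\}\bigr\}.$$
Let $U$ be the set of non-constant unary relations over $D$. The language $\mathcal L^{UI}_{\mathcal B}\cup U$ is finite and closed under complement. We compare it with the boolean language
$$\mathcal B^+=\mathcal B\cup\{\,x\to y,\ \ x\wedge\neg y\,\},$$
which is also closed under complement.

One direction is the standard order encoding, which Petke and Jeavons [14] used to transfer tractability to SAT.

**Lemma 4.** *$\mathrm{CSP}_c(\mathcal L^{UI}_{\mathcal B}\cup U)$ reduces in polynomial time to $\mathrm{CSP}_c(\mathcal B^+)$.*

*Proof.* For each variable $x$, introduce boolean variables $x^{(1)},\dots,x^{(m-1)}$, and put $x^{(0)}=1$ and $x^{(m)}=0$. Impose $x^{(a+1)}\to x^{(a)}$ for all $a\in D$. The solutions of these implications correspond bijectively to the values of $x$, through $x^{(a)}=[x\ge a]$. When $x$ is a constant, this equation defines boolean constants $x^{(a)}$.

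A constraint from $\mathcal L^{UI}_{\mathcal B}$ is now a constraint from $\mathcal B$. A unary constraint is a conjunction of conditions $x\neq a$, and each of these becomes $x^{(a)}\to x^{(a+1)}$. □

For the other direction, two thresholds on one variable simulate an implication.

**Lemma 5.** *If $\mathcal B$ is neither star-nested Horn nor star-nested anti-Horn, then $\mathrm{CSP}_c(\mathcal B^+)$ reduces in polynomial time to $\mathrm{CSP}_c(\mathcal L^{UI}_{\mathcal B})$.*

*Proof.* Let the variables range over $D$, and read each variable or constant $x$ as the bit $\hat x=[x\ge1]$. Constraints from $\mathcal B$ become constraints from $\mathcal L^{UI}_{\mathcal B}$. With $N$ as in Corollary 1, replace $x\wedge\neg y$ by $N(\hat x,0)\wedge N(\hat y,1)$. Replace $x\to y$ by
$$N(\hat x,[w\ge1])\wedge N(\hat y,[w\ge2]),$$
where $w$ is a fresh variable. Both replacements are systems over $\mathcal L^{UI}_{\mathcal B}$. The cases $w=0$, $w=1$ and $w\ge2$ give $(\hat x,\hat y)=(1,1)$, $(0,1)$ and $(0,0)$ respectively. These are exactly the solutions of the implication. □

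We can now deduce Theorem 8 of [4].

**Theorem 2.** *Let $m\geq3$ and let $\mathcal B$ be a finite boolean language closed under complement. If $\mathcal B$ is star-nested Horn, star-nested anti-Horn or square 2CNF, then $\mathrm{wAXpDT}(\mathcal L^{UI}_{\mathcal B}\cup U)$ is in P. Otherwise it is coNP-complete, even without $U$.*

*Proof.* Both $x\to y$ and $x\wedge\neg y$ belong to all three listed classes, and $x\to y$ is not linear. So $\mathcal B^+$ falls under one of the four tractable cases of Theorem 1 exactly when $\mathcal B$ falls under one of the three listed here. If it does, apply Theorem 1, Lemma 4 and Proposition 1(a). If it does not, then $\mathcal L^{UI}_{\mathcal B}$ has a non-constant relation, and we apply Theorem 1, Lemma 5 and Proposition 1(b). □

This completes the proof of both dichotomies. We end with their consequences for related problems, which include Theorem 9 of [4]. A set of features is a *weak CXp* (weak contrastive explanation) if its complement is not a weak AXp.

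**Corollary 2.** *Let $\mathcal L$ be a language as in Theorem 1, or the language $\mathcal L^{UI}_{\mathcal B}\cup U$ of Theorem 2. In the tractable cases, recognising a weak CXp and finding an AXp take polynomial time. In the other cases, the first problem is NP-complete and the second is NP-hard.*

*Proof.* The claims on weak CXps follow from the definition. In the tractable cases, an AXp is found by starting from all features and deleting each in turn whenever a weak AXp remains.

For hardness, it suffices to eliminate constants from systems. The reduction of Proposition 1(b) then has $S=\emptyset$, and any one AXp reveals whether $\emptyset$ is a weak AXp. So replace each constant $a\in D$ by a new variable $z_a$. When $U$ is available, add the constraints $z_a=a$.

In the boolean case we adapt the usual argument for cores [3]. Add every constraint from $\mathcal L$ on $z_0,z_1$ that holds at $(z_0,z_1)=(0,1)$. Solutions of the old system extend to the new one. Conversely, given a solution of the new system, let $h(a)$ be the value of $z_a$. Closure under complement gives $R(h(t))=R(t)$ for every $R\in\mathcal L$ and every tuple $t$. Since some $R$ is non-constant, $h$ is the identity or negation. Applying $h$ to all values therefore gives a solution in which $z_a=h(h(a))=a$. □

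## 5 Conclusion

Each tractable class marks the failure of one step in a single reduction from 3SAT. For a language closed under complement, a missing disequality forces it to be star-nested, a missing binary clause forces it to be linear, and the absence of a long prime implicate forces it to be square 2CNF. The linear case disappears over larger ordered domains because the order itself provides a binary clause.

Our arguments depend on the tests being boolean combinations of bits or thresholds. They do not give an explicit list of the tractable complement-closed languages over arbitrary finite domains, a question raised in [4].
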